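# A COMMON BIAS FOR VECTOR-VALUED MARKOV DECISION PROCESSES WITH AVERAGE REWARD CRITERION

Claude

*Autonomous unpublished manuscript*

We ask whether the linear inequalities satisfied by an optimal deterministic stationary policy of a finite multichain model can be solved with one vector-valued bias for all initial states. This is always possible with two objectives, but not with three or more. We characterize the finite sets of weights for which it is always possible. For $m$ objectives with nonnegative rewards, a common bias exists once the gain is multiplied by $\sqrt m$, and this factor is asymptotically best possible.

## 1. INTRODUCTION

This paper concerns the bias of a finite vector-valued Markov decision process (VMDP) under the average reward criterion. Such processes were treated by Thomas [15] through policy iteration and by Durinovic, Lee, Katehakis, and Filar [5] through multiobjective linear programming. Wakuta and Togawa [17] described the optimal policies of the completely ergodic case by linear inequalities. In that case the vector-valued bias of a policy solves the inequalities for every weight under which the policy is optimal. Wakuta [16] passed to the multichain case, where a policy is optimal if it is nondominated from every initial state, and each initial state may need its own weight. Later work, such as that of Brázdil, Brožek, Chatterjee, Forejt, and Kučera [4] and Luo and Pappas [11], has dealt with the attainable values and the Pareto front. Our question is whether initial states with different weights can still share one vector-valued bias and, if not, how much is lost by making them share it.

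The question arises from Theorem 3.1 in [16], which is stated with a single bias. Its proof constructs a separate bias for each initial state, and this weaker conclusion (Theorem 4.1 in [16]) is not affected by anything below. We show that the single-bias statement is true for $m\le2$ objectives and false for every $m\ge3$. Section 6 contains a counterexample with six states. More precisely, a finite set of normalized positive weights always admits a common bias if and only if each of its nonempty subsets has a simplex as its convex hull. Our main result measures the failure. For nonnegative rewards, let $\kappa_m$ be the infimum of the factors by which the gain can be multiplied so that a common bias always exists. Then
$$\kappa_1=\kappa_2=1,\qquad \tfrac43\le\kappa_m\le\sqrt m\quad(m\ge3),\qquad \lim_{m\to\infty}\frac{\kappa_m}{\sqrt m}=1 .$$
Thus the loss is bounded independently of the number of states and of the transition law. We do not determine the exact value of $\kappa_m$ for $m\ge3$.

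Vector-valued potentials have also been studied outside this setting. Frank and Murota [6, Thm. 6.2] obtain them on directed graphs for the lexicographic order. Grüne, Krügel, and Müller [7] study storage functions for weighted sums of costs. The closest negative result known to us is that of Bochi and Delecroix [3, Prop. 2.1]. They give a vector function over the doubling map that no continuous coboundary moves into its set of averages. That example has infinitely many states, and its error can be made arbitrarily small. Here the state space is finite, the error cannot be made small, and we find its worst-case size asymptotically. We know of no earlier bound of this kind. The tools borrowed from the theory of cones and Banach spaces are credited in Remarks 4.1 and 5.1.

## 2. DEFINITIONS AND PRELIMINARIES

Inequalities between vectors or matrices are entrywise, and $c>0$ means that every entry of $c$ is positive. We write $e_k$ for a unit vector and $\mathbf 1$ for a vector of ones. A probability vector is a vector $c\ge0$ with $\langle c,\mathbf 1\rangle=1$. The convex hull of a set $C$ is $\operatorname{co}C$, and the convex cone it generates is $\operatorname{cone}C$, with $\operatorname{cone}\emptyset=\{0\}$.

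A VMDP has a finite state space $S$, finite action sets $A(i)$, a transition law $p(j|i,a)$, and rewards $r(i,a)=(r^1(i,a),\dots,r^m(i,a))\in R^m$. Put $\operatorname{Gr}A=\{(i,a)\mid i\in S,\ a\in A(i)\}$. The model is *deterministic* if $p$ takes only the values 0 and 1. Let $F$ be the set of deterministic stationary policies. For $f\in F$, let $\phi_f(i)\in R^m$ be its gain, that is, its expected average reward from $i$. Let $S(f,s)$ be the set of states reachable from $s$ under $f$, including $s$. A policy is *optimal* if, for each initial state, its gain is not Pareto dominated by that of any randomized, history-dependent policy. The gain of such a general policy is defined by componentwise lower limits.

For $c\in R^m$, set
$$J_c(i)=\max_{g\in F}\langle c,\phi_g(i)\rangle .$$
This is a sublinear function of $c$. We use two known results.

First, $f\in F$ is optimal if and only if there are vectors $c(s)>0$ with $\langle c(s),\phi_f(s)\rangle=J_{c(s)}(s)$ for all $s\in S$ (Wakuta [16, Props. 2.1 and 3.1]). We then say that the function $c$ *supports* $f$.

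Second, for every $c\in R^m$ there is a real function $y_c$ on $S$ such that, for all $(i,a)\in\operatorname{Gr}A$,
$$J_c(i)\ge\sum_jp(j|i,a)J_c(j),\tag{2.1}$$
$$J_c(i)+y_c(i)\ge\langle c,r(i,a)\rangle+\sum_jp(j|i,a)y_c(j)\tag{2.2}$$
(Kallenberg [9, Thm. 4.2.2]).

For $u:S\to R^m$, define
$$r_u(i,a)=r(i,a)+\sum_jp(j|i,a)u(j)-u(i).$$
Replacing $r$ by $r_u$ changes no gain. It is the vector form of potential-based reward shaping (Ng, Harada, and Russell [12]).

**DEFINITION 2.1:** *Let $f\in F$ and $\kappa\ge1$. A pair of functions $c,u:S\to R^m$ with $c>0$ is a $\kappa$-solution for $f$ if*
$$\langle c(s),\phi_f(i)\rangle\ge\sum_jp(j|i,a)\langle c(s),\phi_f(j)\rangle,\tag{2.3}$$
$$\kappa\langle c(s),\phi_f(i)\rangle\ge\langle c(s),r_u(i,a)\rangle\tag{2.4}$$
*for all $s\in S$, $i\in S(f,s)$, and $a\in A(i)$. When $\kappa=1$, $u$ is called a common bias.*

Theorem 3.1 in [16] states that every optimal $f\in F$ has a 1-solution. We denote by $\kappa_m$ the infimum of those $\kappa\ge1$ for which every optimal $f\in F$, in every VMDP with $m$ objectives and $r\ge0$, has a $\kappa$-solution.

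Given $f$, write $\phi=\phi_f$ and introduce the polyhedral cones
$$W(i)=\{c\ge0\mid\langle c,\phi(i)\rangle=J_c(i)\},\qquad i\in S .$$
The second assertion below is the optimality principle of Schweitzer and Gavish [14].

**PROPOSITION 2.1:** *If $c\in W(i)$, then $\langle c,\phi(i)\rangle\ge\sum_jp(j|i,a)\langle c,\phi(j)\rangle$ for all $a\in A(i)$. Moreover, $W(s)\subset W(i)$ for $i\in S(f,s)$.*

**PROOF:** By (2.1),
$$\langle c,\phi(i)\rangle=J_c(i)\ge\sum_jp(j|i,a)J_c(j)\ge\sum_jp(j|i,a)\langle c,\phi(j)\rangle .$$
For $a=f(i)$ the two ends are equal. Hence $c\in W(j)$ whenever $p(j|i,f(i))>0$, and induction completes the proof. ■

Let $K(i)\subset W(i)$, $i\in S$, be polyhedral cones. We call $u:S\to R^m$ a *$\kappa$-bias for $K$* if
$$\langle c,r_u(i,a)\rangle\le\kappa\langle c,\phi(i)\rangle,\qquad(i,a)\in\operatorname{Gr}A,\ c\in K(i).\tag{2.5}$$
By Proposition 2.1, if $u$ is a $\kappa$-bias for $W$, then $(c,u)$ is a $\kappa$-solution for *every* function $c$ that supports $f$.

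## 3. EXACT AND APPROXIMATE COMMON BIASES

A scalar or vector function $z$ on $\operatorname{Gr}A$ is a *flow* if
$$\sum_az(j,a)=\sum_{i,a}p(j|i,a)z(i,a),\qquad j\in S.\tag{3.1}$$
A sum without indices will run over $\operatorname{Gr}A$.

**LEMMA 3.1:** *Let $K(i)\subset W(i)$ be polyhedral cones for which there is no $\kappa$-bias. Then there exist a set $D\subset S$ and a flow $z$, vanishing at states outside $D$, such that $z(i,a)\in K(i)$ and*
$$\sum\langle z(i,a),r(i,a)\rangle>\kappa\sum\langle z(i,a),\phi(i)\rangle.\tag{3.2}$$
*They can be chosen with the following properties.*

(i) *For each $c\in R^m$, $J_c$ has a constant value $h(c)$ on $D$.*

(ii) *If $z(i,a)\ne0$ and $p(j|i,a)>0$, then $j\in D$ and $z(i,a)\in W(j)$.*

(iii) *Every scalar flow $x\ge0$ vanishing outside $D$ satisfies*
$$\Big\langle c,\sum x\,r\Big\rangle\le h(c)\sum x,\qquad c\in R^m.\tag{3.3}$$

**PROOF:** It suffices to impose (2.5) on finitely many generators of each $K(i)$. By Farkas' lemma, some nonnegative combination of these inequalities eliminates $u$ and is false. Let $z(i,a)$ be the combination of generators used at $(i,a)$. The elimination of $u$ is (3.1), and the falsity is (3.2).

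Put $x=\langle z,\mathbf 1\rangle$ and $x(i)=\sum_ax(i,a)$. Since $z\ge0$, we have $x(i,a)>0$ exactly when $z(i,a)\neq0$. On the states with $x(i)>0$, the matrix
$$q(i,j)=\sum_ax(i,a)p(j|i,a)/x(i)$$
is stochastic, and $(x(i))$ is a positive invariant measure for it. These states therefore split into closed irreducible classes. The restriction of $z$ to each class is a flow, and (3.2) holds for at least one restriction. Keep that restriction and call its class $D$. By (2.1), $J_c\ge qJ_c$ on $D$, so irreducibility gives (i).

The set $D$ is closed under every action with $z(i,a)\neq0$. Since $h(z(i,a))=\langle z(i,a),\phi(i)\rangle$, (3.1) gives
$$\sum_{i,a,j}p(j|i,a)\big[h(z(i,a))-\langle z(i,a),\phi(j)\rangle\big]=0 .$$
All terms are nonnegative, so all vanish. This proves (ii). For (iii), multiply (2.2) by the given flow and sum. The terms in $y_c$ cancel. ■

**THEOREM 3.1:** *Let $f\in F$, and let $C$ be a finite set of probability vectors. Suppose that $\operatorname{co}(C\cap W(i))$ is empty or a simplex for each $i\in S$. Then there is a 1-bias for the cones $K(i)=\operatorname{cone}(C\cap W(i))$.*

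**PROOF:** Suppose not, and take $D$, $z$, and $h$ from Lemma 3.1. Let $C^*(i)$ be the vertex set of $\operatorname{co}(C\cap W(i))$. It is linearly independent, so there is a unique expansion
$$z(i,a)=\sum_{c\in C}x_c(i,a)\,c$$
with $x_c(i,a)\ge0$ and with $x_c(i,a)=0$ for $c\notin C^*(i)$. We shall show that each $x_c$ is a flow.

We need the following observation. Let $i,j\in D$, and suppose that $v=\sum_l\alpha_ld_l$ belongs to $W(j)$, where $\alpha_l>0$ and $d_l\in W(i)$. Because $h$ is linear on $W(i)$,
$$\sum_l\alpha_l\big[h(d_l)-\langle d_l,\phi(j)\rangle\big]=h(v)-\langle v,\phi(j)\rangle=0 .$$
Hence every $d_l$ belongs to $W(j)$.

Now let $x_c(i,a)>0$ and $p(j|i,a)>0$. By Lemma 3.1(ii) and the observation, $c\in W(j)$. Write $c$ as a convex combination, with positive coefficients, of points of $C^*(j)$. The observation with $i$ and $j$ exchanged places these points in $C\cap W(i)$. Since $c\in C^*(i)$, they all equal $c$. Thus $c\in C^*(j)$.

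Consequently, both sides of (3.1) at $j$ are expanded in the independent set $C^*(j)$. Comparing coefficients shows that each $x_c$ is a flow. By (3.3),
$$\sum\langle z,r\rangle\le\sum_{c\in C}h(c)\sum x_c=\sum\langle z(i,a),\phi(i)\rangle ,$$
which contradicts (3.2). ■

**COROLLARY 3.1:** *If $m\le2$, every $f\in F$ has a 1-bias for $W$. In particular, every optimal $f\in F$ has a 1-solution, whatever the signs of the rewards.*

**PROOF:** Let $C$ consist of normalized generators of all the cones $W(i)$. Then $K(i)=W(i)$. The set $C$ lies on a line, so Theorem 3.1 applies. ■

For general $m$ we have the following approximate result.

**THEOREM 3.2:** *If $r\ge0$, every $f\in F$ has a $\sqrt m$-bias for $W$. In particular, $\kappa_m\le\sqrt m$.*

**PROOF:** Suppose not, and take $D$, $z$, and $h$ from Lemma 3.1 with $\kappa=\sqrt m$. The components $z^1,\dots,z^m$ are nonnegative scalar flows. So is
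$$z^0(i,a)=h(z(i,a))=\langle z(i,a),\phi(i)\rangle .$$
Indeed, Lemma 3.1(ii) gives
$$\sum_{i,a}p(j|i,a)z^0(i,a)=\Big\langle\sum_{i,a}p(j|i,a)z(i,a),\ \phi(j)\Big\rangle=\sum_az^0(j,a).$$
Set
$$w=\sum z,\qquad w^0=\sum z^0,\qquad b=\sum z^0r,\qquad B_{kl}=\sum z^kr^l\quad(1\le k,l\le m).$$
For each $k$, use in turn $B\ge0$, inequality (3.3) for the flow $z^k$, and the sublinearity of $h$:
$$B_{kk}^2\le\sum_{l=1}^mB_{lk}B_{kl}=\Big\langle\sum r^kz,\ \sum z^kr\Big\rangle\le w^k\,h\Big(\sum r^kz\Big)\le w^kb^k .$$
Sum over $k$ and apply (3.3) to the flow $z^0$. Since sublinearity also gives $h(w)\le w^0$,
$$\sum_{k=1}^mB_{kk}^2\le\langle w,b\rangle\le h(w)\,w^0\le(w^0)^2 .$$
By the Cauchy–Schwarz inequality, $\sum\langle z,r\rangle=\operatorname{tr}B\le\sqrt m\,w^0$. This contradicts (3.2). ■

For signed rewards, the error can be bounded in terms of the gains alone.

**COROLLARY 3.2:** *Let $r$ be arbitrary, and put $\ell^k=\min_{g\in F,\,i\in S}\phi_g^k(i)$. For every $f\in F$ there is a $u:S\to R^m$ such that*
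$$\langle c,r_u(i,a)-\phi(i)\rangle\le(\sqrt m-1)\langle c,\phi(i)-\ell\rangle,\qquad(i,a)\in\operatorname{Gr}A,\ c\in W(i).$$

**PROOF:** Put $v^k=-y_{-e_k}$. By (2.2), $r_v-\ell\ge0$. The reward $r_v-\ell$ has gains $\phi_g-\ell$ and the same cones $W(i)$. Apply Theorem 3.2 to it, and add $v$ to the resulting bias. ■

## 4. CHARACTERIZATION OF THE WEIGHTS THAT ADMIT A COMMON BIAS

In the rest of the paper, $C$ is a finite nonempty set of positive probability vectors. A *$C$-model* is a deterministic VMDP with $r\ge0$, together with a policy $f\in F$, such that

- $\phi_f(i)=\mathbf 1$ for all $i\in S$;
- $C\subset W(i)$ for all $i\in S$;
- $S(f,o)=S$ for some state $o$.

Given the first condition, the second says that no cycle has mean $\langle c,r\rangle$ greater than 1, for any $c\in C$. For the cone generated by $C$, (2.5) becomes
$$\langle c,r_u(i,a)\rangle\le\kappa,\qquad(i,a)\in\operatorname{Gr}A,\ c\in C.\tag{4.1}$$

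The weights in Definition 2.1 may be chosen freely. The next lemma removes this freedom.

**LEMMA 4.1:** *A $C$-model can be enlarged to a deterministic VMDP with $r\ge0$, containing states $s_d$, $d\in C$, so that the following hold.*

(i) *The extended policy $f$ is optimal and is supported by a function with values in $C$.*

(ii) *$S(f,s_d)$ contains all the original states.*

(iii) *If $c(s_d)>0$ satisfies (2.3), then $c(s_d)$ is a multiple of $d$.*

*In particular, if (4.1) has no solution in the $C$-model, the extended policy has no $\kappa$-solution.*

**PROOF:** For each $d\in C$, add a state $s_d$ and absorbing states $t_{d1},\dots,t_{dm}$. The reward at $t_{dk}$ is $(1-d^k)\mathbf 1+e_k$. At $s_d$ one may move, with reward zero, to $o$ or to any $t_{dk}$. Let $f$ move to $o$. This gives (ii).

Since $\langle d,(1-d^k)\mathbf 1+e_k\rangle=1$, we have $d\in W(s_d)$. At the original states and at the new absorbing states, any element of $C$ can be used. This gives (i).

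Finally, normalize $c=c(s_d)$ to be a probability vector. For the move to $t_{dk}$, (2.3) reads $1\ge1-d^k+c^k$. Thus $c\le d$, and so $c=d$. ■

**LEMMA 4.2:** *Suppose that every point of $C$ is a vertex of $\operatorname{co}C$, and that $C'\subset C$ is affinely dependent. Then there is a $C$-model with two states in which no $u$ satisfies $\langle c,r_u(i,a)\rangle\le1$ for all $c\in C'$ and all $(i,a)$.*

**PROOF:** There are disjoint nonempty sets $C_1,C_2\subset C'$ and positive numbers $\alpha_c$ with
$$\sum_{c\in C_1}\alpha_cc=\sum_{d\in C_2}\alpha_dd.\tag{4.2}$$
We claim that there are vectors $v_c\in R^m$, $c\in C_1\cup C_2$, such that
$$\langle b,v_c+v_d\rangle\le0\quad(b\in C,\ c\in C_1,\ d\in C_2),\qquad\sum_{c\in C_1\cup C_2}\alpha_c\langle c,v_c\rangle>0.\tag{4.3}$$
Otherwise, Farkas' lemma gives vectors $z_{cd}\in\operatorname{cone}C$ with $\sum_dz_{cd}=\alpha_cc$ and $\sum_cz_{cd}=\alpha_dd$. The points $c$ and $d$ generate distinct extreme rays of $\operatorname{cone}C$, and $z_{cd}$ must lie on both. Hence every $z_{cd}$ is zero, which is impossible.

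Scale the $v_c$ by a common positive factor so that $\mathbf 1+v_c\ge0$. At state 1, action $c\in C_1$ earns $\mathbf 1+v_c$ and leads to state 2. At state 2, action $d\in C_2$ earns $\mathbf 1+v_d$ and leads to state 1. State 2 also has a loop with reward $\mathbf 1$. Let $f$ use this loop and any action at state 1. By (4.3), this is a $C$-model.

A function $u$ as in the statement would satisfy
$$\langle c,v_c+u(2)-u(1)\rangle\le0\quad(c\in C_1),\qquad\langle d,v_d+u(1)-u(2)\rangle\le0\quad(d\in C_2).$$
Add these inequalities with coefficients $\alpha_c$ and $\alpha_d$. By (4.2), $u$ cancels, and the result contradicts (4.3). ■

**THEOREM 4.1:** *For a finite nonempty set $C$ of positive probability vectors, the following are equivalent.*

(i) *In every VMDP, whenever $c:S\to C$ supports a policy $f\in F$, there is a $u$ such that $(c,u)$ is a 1-solution for $f$.*

(ii) *The convex hull of every nonempty subset of $C$ is a simplex.*

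*If (ii) fails, some deterministic VMDP with $r\ge0$ has an optimal $f\in F$ that is supported by a function with values in $C$ but has no 1-solution for any choice of weights.*

**PROOF:** Assume (ii). By Proposition 2.1, $c(s)\in C\cap W(i)$ for $i\in S(f,s)$, and (2.3) holds. Theorem 3.1 then gives (i).

If (ii) fails, replace $C$ by the vertex set of a convex hull that is not a simplex. Apply Lemma 4.2 with $C'=C$, and then Lemma 4.1. ■

Any three weights satisfy (ii). By Theorem 3.1, any three initial states of an optimal policy can therefore share a bias. This number cannot be increased, and no bounded number of biases suffices for all initial states.

**COROLLARY 4.1:** *For $m\ge3$ and $n\ge4$, there are a deterministic VMDP, an optimal $f\in F$, and $n$ initial states such that no pair $(c,u)$ with $c>0$ satisfies (2.3) and (2.4), with $\kappa=1$, for four of these initial states.*

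**PROOF:** Let $C$ be the vertex set of a convex $n$-gon of positive probability vectors. Each four-point subset is affinely dependent and gives a two-state block by Lemma 4.2. Arrange the blocks in a row, and add a zero-reward move from state 2 of each block to state 1 of the next. Let $f$ use these moves and loop only in the last block. No new cycle arises, so this is a $C$-model. Now apply Lemma 4.1. ■

*Remark 4.1:* Lemma 4.2 uses the classical fact that the Riesz decomposition property fails for a nonsimplicial cone. For related characterizations of simplicial cones, see Barker and Loewy [2] and Aubrun, Lami, Palazuelos, and Plávala [1].

## 5. THE BEST FACTOR VIA LINEAR PROGRAMMING

Consider the following linear program in a vector $w\in R^m$ and an $m\times m$ matrix $B$:
$$P(C):\quad\text{Max }\operatorname{tr}B$$
subject to
$$\begin{cases}w\in\operatorname{co}C\\ Be_k\in\operatorname{cone}C,& k=1,\dots,m\\ w-Bc\in\operatorname{cone}C,& c\in C.\end{cases}\tag{5.1}$$
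For any $w\in\operatorname{co}C$, the matrix $B=w\mathbf 1^{\mathsf T}$ is feasible and has trace 1. The feasible set is bounded, because $B\ge0$ and $Bc\le w$ with $c>0$. Denote the maximum by $\tau(C)\ge1$. Although $P(C)$ involves no states, it gives the exact worst case of (4.1).

**THEOREM 5.1:**

(i) *In any VMDP with $r\ge0$, let $f\in F$ satisfy $\phi_f(i)=\mathbf 1$ and $C\subset W(i)$ for all $i$. Then (4.1) has a solution for $\kappa=\tau(C)$.*

(ii) *If $1\le\kappa<\tau(C)$, there is a $C$-model in which (4.1) has no solution.*

*Consequently, $\kappa_m\ge\tau(C)$.*

**PROOF:** (i) Otherwise, Lemma 3.1 gives a flow $z$ with values in $\operatorname{cone}C$ that satisfies (3.2). Scale it so that $w=\sum z$ is a probability vector, and put $B=\sum zr^{\mathsf T}$. Then (3.2) says that $\operatorname{tr}B>\tau(C)$. The columns of $B$ lie in $\operatorname{cone}C$ because $r\ge0$. For $c\in C$, (2.2) gives
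$$\sigma(i,a):=1+y_c(i)-\langle c,r(i,a)\rangle-\sum_jp(j|i,a)y_c(j)\ge0 .$$
By (3.1), $w-Bc=\sum\sigma z\in\operatorname{cone}C$. Thus $(w,B)$ is feasible, a contradiction.

(ii) Let $n=|C|$, and let $G$ be the $n\times m$ matrix whose rows are the elements of $C$. Note that $G\mathbf 1=\mathbf 1$.

*Step 1: The models.* Fix integers $L\ge1$ and $T>L+1$. The state space is $X=\{1,\dots,T\}^n$. An action at $\xi\in X$ is a pair $(v,\eta)$ with
$$v\in\{0,\mathbf 1,Le_1,\dots,Le_m\},\qquad\eta\in X,\qquad\eta-\xi\le\mathbf 1-Gv.\tag{5.2}$$
It earns $v$ and leads to $\eta$. Summing (5.2) around a cycle shows that its mean reward $\bar v$ satisfies $G\bar v\le\mathbf 1$. Each state has a loop with reward $\mathbf 1$ and a zero-reward move to each of its neighbors in the grid. Let $f$ follow a Hamiltonian path of the grid and take this loop at its end. This is a $C$-model.

Assume that (4.1) has a solution in each of these models. We shall prove that $\tau(C)\le\kappa$.

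*Step 2: Averaging.* A solution $u$ satisfies
$$G\big(v+u(\eta)-u(\xi)\big)\le\kappa\mathbf 1\tag{5.3}$$
for every action. The zero-reward moves show that the entries of $G(u(\xi+e_l)-u(\xi))$ lie in $[-\kappa,\kappa]$. Let $Y=\{L+1,\dots,T-1\}^n$. Let $U$ be the $m\times n$ matrix whose $l$th column is the average of $u(\xi+e_l)-u(\xi)$ over $\xi\in Y$.

Let $\delta$ be an integer vector in $[-L,1]^n$. Join each $\xi\in Y$ to $\xi+\delta$ by the same sequence of unit steps, monotone in each coordinate. These paths stay in $X$. Averaging one step over $Y$ gives, up to sign, the average of a unit increment over a translate of $Y$. For fixed $L$, this translate differs from $Y$ in a proportion $O(1/T)$ of its points. The increments of $Gu$ are bounded by $\kappa$, so
$$\frac1{|Y|}\sum_{\xi\in Y}G\big(u(\xi+\delta)-u(\xi)\big)=GU\delta+O(1/T).\tag{5.4}$$
The following pairs $(v,\delta)$ define actions $(v,\xi+\delta)$ at every $\xi\in Y$:
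$$(0,\mathbf 1),\qquad(0,-Le_l),\qquad(Le_k,-\lceil LGe_k\rceil).\tag{5.5}$$
Here $1\le l\le n$, $1\le k\le m$, and the ceiling is taken entrywise.

The matrices of the form $GU$ with entries in $[-\kappa,\kappa]$ form a compact set. Let $T\to\infty$ along a subsequence. By (5.3) and (5.4), we obtain a matrix $GU_L$ in this set with $Gv+GU_L\delta\le\kappa\mathbf 1$ for all pairs (5.5). Divide the inequalities for the last two types of pair by $L$, and let $L\to\infty$ along a subsequence. This gives a matrix $U$ with
$$GU\mathbf 1\le\kappa\mathbf 1,\qquad GU\ge0,\qquad G\le GUG.\tag{5.6}$$

*Step 3: The trace.* Let $(w,B)$ satisfy (5.1). Then
$$w=G^{\mathsf T}\mu,\qquad B=G^{\mathsf T}\Lambda,\qquad w\mathbf 1^{\mathsf T}-BG^{\mathsf T}=G^{\mathsf T}\Gamma$$
for a probability vector $\mu$ and matrices $\Lambda,\Gamma\ge0$. By (5.6),
$$\begin{aligned}\operatorname{tr}B=\operatorname{tr}(\Lambda^{\mathsf T}G)&\le\operatorname{tr}(\Lambda^{\mathsf T}GUG)=\operatorname{tr}(GB^{\mathsf T}U)\\&=w^{\mathsf T}U\mathbf 1-\operatorname{tr}(\Gamma^{\mathsf T}GU)\le\mu^{\mathsf T}GU\mathbf 1\le\kappa .\end{aligned}$$
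This proves (ii). The last assertion follows from Lemma 4.1. ■

It remains to find sets $C$ with large $\tau(C)$. Let $I$ be the identity matrix and put $E=\mathbf 1\mathbf 1^{\mathsf T}/m$.

**LEMMA 5.1:** *Let $M$ be an $m\times m$ matrix with $EM=ME=0$ and $M^\nu=\lambda^\nu(I-E)$, where $\nu\ge2$ is even and $\lambda>0$. Let $0<\rho<1$, $\theta=1-\rho$, and $0<\alpha\le\rho/\lambda$. Suppose that the matrices*
$$B_t=\rho^t\theta E+(-1)^t(\alpha M)^{t+1}$$
*have positive entries for $0\le t<\nu$. Then $\kappa_{m'}\ge\theta+\alpha\operatorname{tr}M$ for every $m'\ge m$.*

**PROOF:** Let $C$ consist of the normalized columns of $B_0,\dots,B_{\nu-1}$. Put $w=\mathbf 1/m$ and $B=B_0$. Since $Bw=\theta w$, the first two conditions in (5.1) hold.

For $c\in C$ we have $w-Bc=Zc$, where $Z=E-B=\rho E-\alpha M$. Moreover,
$$ZB_t=B_{t+1},\qquad B_\nu=(\lambda\alpha)^\nu B_0+\big(\rho^\nu-(\lambda\alpha)^\nu\big)\theta E .$$
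Every column of $E$ equals $w$, so the columns of $B_\nu$ lie in $\operatorname{cone}C$. Hence the third condition holds, and $\tau(C)\ge\operatorname{tr}B=\theta+\alpha\operatorname{tr}M$.

For $m'>m$, let $Q:R^m\to R^{m'}$ split the last coordinate into $m'-m+1$ equal parts. Let $Q':R^{m'}\to R^m$ add up the last $m'-m+1$ coordinates, so that $Q'Q=I$. Then $(Qw,QBQ')$ is feasible for $P(QC)$ and has the same trace. Theorem 5.1 gives the result. ■

**THEOREM 5.2:** *We have $\kappa_1=\kappa_2=1$, and $4/3\le\kappa_m\le\sqrt m$ for $m\ge3$. If $m\ge19$ is a prime congruent to 3 modulo 4, then*
$$\kappa_{m'}\ge(1-2m^{-1/4})(\sqrt m-1),\qquad m'\ge m.\tag{5.7}$$
*Hence $\kappa_m/\sqrt m\to1$ as $m\to\infty$. The lower bounds hold already for deterministic models.*

**PROOF:** The upper bounds are Corollary 3.1 and Theorem 3.2.

For $m=3$, take $M=I-E$, $\nu=2$, $\lambda=1$, and $0<\alpha=\rho<1/3$. The least entries of $B_0$ and $B_1$ are $(1-2\rho)/3$ and $\rho(1-3\rho)/3$, which are positive. Lemma 5.1 gives the lower bound $1+\rho$ for all $m'\ge3$. Let $\rho\uparrow1/3$.

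Now let $m$ be a prime as in the statement, and let $\chi$ be the quadratic character modulo $m$. Put $H_{kl}=\chi(k-l)/\sqrt m$. This matrix has zero diagonal and off-diagonal entries $\pm1/\sqrt m$. It satisfies
$$H^{\mathsf T}=-H,\qquad H\mathbf 1=0,\qquad H^2=-(I-E)$$
(Paley [13]). For $M=I-E+H$, it follows that
$$M^2=2H,\qquad M^8=16(I-E),\qquad M^{\mathsf T}M=2(I-E).$$
Take $\nu=8$, $\lambda=\sqrt2$, $\rho=2m^{-1/4}$, and $\alpha=\theta/(\sqrt m+2)$. Then $\rho<1$, $\alpha<\theta/\sqrt m$, and $\sqrt2\alpha<\rho$. We check that each $B_t$ is positive.

- The entries of $B_0$ are at least $(\theta-\alpha-\alpha\sqrt m)/m=\alpha/m>0$.
- The entries of $B_1$ are at least
$$\frac{\rho\theta}m-\frac{2\alpha^2}{\sqrt m}>\frac\theta m\Big(\rho-\frac2{\sqrt m}\Big)>0 .$$
- Let $t\ge2$. The Euclidean operator norm of $M$ is $\sqrt2$, so the entries of $(\alpha M)^{t+1}$ have absolute value at most
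$$(\sqrt2\alpha)^{t+1}\le\rho^{t-2}(\sqrt2\alpha)^3<4\rho^{t-2}\theta m^{-3/2}=\rho^t\theta/m .$$
Hence $B_t>0$.

Lemma 5.1 now yields $\kappa_{m'}\ge\theta+\alpha(m-1)\ge\theta(\sqrt m-1)$, which is (5.7). By the prime number theorem for arithmetic progressions, the largest prime $m\le m'$ congruent to 3 modulo 4 satisfies $m/m'\to1$. This proves the limit. The models supplied by Theorem 5.1(ii) and Lemma 4.1 are deterministic. ■

*Remark 5.1:*

(i) Theorem 3.2 is analogous to the bound $\sqrt m$ of Kadec and Snobar [8] on the projection constant of an $m$-dimensional normed space. The use of traces as dual objects is standard in that subject. Step 2 of the proof of Theorem 5.1 is a discrete form of the averaging by which Lindenstrauss [10] linearized nonlinear projections.

(ii) The proof of Theorem 5.1(ii) does not bound the size of the model. The second example below reaches about half of $\sqrt m$ with polynomially many states.

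## 6. NUMERICAL EXAMPLES

### 6.1. Three Objectives and Six States

Consider the deterministic VMDP with the following moves.

| State | Next state | Rewards of the available actions |
|---|---|---|
| 1 | 2 | $(8,0,0)$, $(0,8,0)$ |
| 2 | 1 | $(0,0,16)$, $(8,8,0)$ |
| 2 | 2 | $(5,5,4)$ |
| $s=3,\dots,6$ | 1 | $(0,0,0)$ |
| $s=3,\dots,6$ | $s$ | $b_s$ |

Here $b_3=(4,8,4)$, $b_4=(8,4,4)$, $b_5=(8,8,0)$, and $b_6=(4,4,8)$. Let $f$ move from states $3,\dots,6$ to state 1, then to state 2, and stay there. Its gain is $\phi=(5,5,4)$ from every state. The four cycles of length two have mean rewards
$$v_1=(4,0,8),\quad v_2=(8,4,0),\quad v_3=(0,4,8),\quad v_4=(4,8,0).$$
The weights
$$d_3=(3,1,2),\quad d_4=(1,3,2),\quad d_5=(2,2,3),\quad d_6=(2,2,1)$$
satisfy $\langle d_s,v_k\rangle\le\langle d_s,\phi\rangle=\langle d_s,b_s\rangle$ for all $s$ and $k$. Hence $f$ is optimal.

Suppose that $(c,u)$ is a 1-solution. For $s\geq3$, summing (2.4) around cycles shows that $\langle c(s),v_k\rangle$ and $\langle c(s),b_s\rangle$ are at most $\langle c(s),\phi\rangle$. On the other hand,
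$$4\phi=v_1+v_2+2b_3=v_3+v_4+2b_4=v_1+v_3+2b_5=v_2+v_4+2b_6 .$$
Thus $c(s)$ takes the same value at the three affinely independent points of the corresponding sum, so it is a positive multiple of $d_s$. With $y=u(2)-u(1)$, (2.4) gives
$$24+\langle d_3,y\rangle\le28,\qquad24+\langle d_4,y\rangle\le28,$$
$$48-\langle d_5,y\rangle\le32,\qquad32-\langle d_6,y\rangle\le24 .$$
Since $d_3+d_4=d_5+d_6$, these add up to $128\le112$. Therefore $f$ has no common bias.

*Remark 6.1:* The failure does not depend on ties. Suppose that 1-solutions existed along a sequence of rewards tending to those above. The same argument shows that the weights, suitably scaled, would tend to $d_3,\dots,d_6$. These vectors have rank three, so their linear relation would persist with coefficients tending to 1. Eliminating $y$ would again give $128\le112$ in the limit. Hence there is no 1-solution for any nearby reward. Adding a small positive multiple of $\mathbf 1$ to the loop reward at state 2 makes all the comparisons that prove optimality strict. Thus $f$ is optimal and has no common bias on a nonempty open set of rewards.

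### 6.2. An Affine Plane

Let $q$ be a prime power, and index $m=q^2$ objectives by the points of the affine plane of order $q$. Arrange $q+1$ states in a directed cycle, one for each direction. At each state there is an action for every line $L$ of that direction. It leads to the next state and earns $\frac{q+1}2\mathbf 1_L$, where $\mathbf 1_L$ is the indicator vector of $L$. One state also has a loop with reward $\mathbf 1$, and $f$ moves to that state and stays there.

Let $C$ consist of the weights $\mathbf 1_L/q$. Nonparallel lines meet in one point. For any weight in $C$, a full turn of $q+1$ steps therefore earns at most
$$\frac{q+1}2\Big(1+q\cdot\frac1q\Big)=q+1 ,$$
so this is a $C$-model.

For each line $L$, take inequality (4.1) for the action $L$ and the weight $\mathbf 1_L/q$, and add over all lines. The weights of each direction sum to $\mathbf 1/q$, so $u$ cancels, and we obtain
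$$\kappa\ge\frac{q+1}2=\frac{\sqrt m+1}2 .$$
By Lemma 4.1, a deterministic VMDP with $O(m^2)$ states has an optimal policy with no $\kappa$-solution for any $\kappa<(\sqrt m+1)/2$.
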